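# When Does Arrow-Debreu Meet Kyle? Uniqueness and Generic Nonexistence of Pure-Strategy Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure-strategy equilibria of the Keller–Tseng model, in which an insider with one of $K$ signals trades state-contingent claims. We assume that the $K$ payoff distributions are linearly independent. For any prior, bounded profits force the insider's noise-adjusted orders to be a scaled and translated copy of the noise-adjusted payoffs. It follows, after an analysis of the insider's nonconcave problem, that for every $K$ the canonical game has exactly one equilibrium, up to a payoff-irrelevant portfolio. The same holds whenever the prior is uniform and the noise-adjusted payoffs are equidistant. Existence does not extend to general specifications: for $K\ge3$, almost every pair of payoffs and prior admits no pure-strategy equilibrium.

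## 1 Introduction

An insider who trades many claims can use some of them to steer prices and others to profit from those prices. An equilibrium pricing rule must withstand every such combination, at every scale. With finitely many signals, this requirement turns out to determine almost all of the insider's strategy.

Keller and Tseng (2023), henceforth KT, place a Kyle (1985) insider in a complete market of Arrow-Debreu securities. Their main result, Theorem 6.3, has two parts. The first says that a symmetric *canonical game* has an equilibrium $\alpha^*\mathbf Q$, where $\alpha^*$ is some root of a scalar equation. The second says that a change of basis turns this into an equilibrium for general payoff distributions. The uniform prior is treated as a normalization. KT do not address uniqueness.

We strengthen the first part and determine the limits of the second. As in KT, equilibrium means pure-strategy equilibrium. We assume throughout that the payoff distributions are linearly independent.

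Our starting point is a rigidity theorem, valid for any prior and for heterogeneous noise. In noise-adjusted units, the simplex of equilibrium orders must be a scaled and translated copy of the simplex of payoffs (Theorem 4.1).

We then solve the canonical game for every $K$ (Theorem 5.1). The scalar equation has exactly one root, and this root increases strictly with $K$. The associated strategy is a global best reply. There is no other equilibrium, symmetric or not, apart from the addition of a payoff-irrelevant portfolio. Global optimality needs a new proof, because KT's Lemma A.1 rests on concavity of an objective that is not concave.

Finally, we show that this equilibrium is exceptional. For $K\ge3$, no equilibrium exists outside a closed null set of payoff configurations and priors (Theorem 5.2). In the canonical game itself, every sufficiently small departure from the uniform prior destroys existence. With the uniform prior, existence fails on an explicit open set of payoffs. The second part of KT's theorem is therefore false as stated. Corollary 6.1 gives the exact condition under which their formula is valid when the prior is uniform and noise is constant.

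**Related Literature.** The model, the canonical game, the candidate $\alpha\mathbf Q$ and its scalar equation are due to KT. Keller and Tseng (2026) give a version with a continuum of states. KT's Theorem 5.3 rules out profitable portfolios with zero price impact. Our rigidity argument extends that idea to portfolios that push the posterior to a face of the probability simplex. Huberman and Stanzl (2004) and Schneider and Lillo (2019) derive restrictions on price impact from the absence of manipulation in dynamic models.

Earlier uniqueness results for the one-period Kyle model concern a single asset or linear equilibria. Monteiro and Tourky (2026), building on McLennan, Monteiro and Tourky (2017), prove uniqueness for one Gaussian asset. Garcia del Molino et al. (2020) prove uniqueness of the linear equilibrium in the one-insider case of the multi-asset Gaussian model of Caballé and Krishnan (1994). Cho and El Karoui (2000) obtain a unique equilibrium for one Bernoulli asset. Theorem 4.1 reduces our case $K=2$ to a Bernoulli asset, so the new content of Theorem 5.1 lies mainly in $K\ge3$. Kühn and Lorenz (2023) prove existence in mixed strategies for single-asset games with bounded noise. We make no claim about mixed strategies.

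The insider's problem in the canonical game is a multiproduct pricing problem with logit demand and Gaussian random intercepts. Li and Huh (2011) treat logit and nested logit demand through concavity in market shares. Our argument instead uses log-concavity of a reversed hazard rate.

Section 2 gives an example, and Section 3 sets out the model. Section 4 derives the restrictions that every equilibrium must satisfy. Section 5 states the main results, Section 6 draws out their consequences for price discovery, and Section 7 concludes. All proofs are in the Appendix.

## 2 Basic Intuition

Take KT's three-state example. Two equally likely signals give the payoff distributions $\eta_1=(\frac12,0,\frac12)$ and $\eta_2=(0,1,0)$. Noise orders are independent standard normals. Suppose the market maker expects the orders $\pm\alpha(1,-1,1)$.

**Direction of Trade.** The portfolio $t(1,2,1)$ is orthogonal to $(1,-1,1)$, so it leaves the expected posterior at one half. It pays $t$ under the first signal and $2t$ under the second, and its expected cost is $3t/2$. The second type therefore earns $t/2$, which is unbounded. The only way to remove such trades is to make the difference between the two expected orders parallel to $\eta_1-\eta_2$. By Theorem 5.1, the equilibrium orders are $\pm(1,-2,1)/\sqrt6$.

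**More Signals.** With $K$ signals, a large order can convince the market maker that one particular signal is false. If that signal gave the order a higher payoff than the others do, its holder would earn unbounded profit. Ruling this out makes each facet of the order simplex parallel to the corresponding facet of the payoff simplex.

Only a scale and a translation remain free. These are $K$ unknowns, while the insider's first-order conditions number $K(K-1)$. The counts agree for $K=2$, and symmetry makes the extra equations redundant in the canonical game. Theorem 5.2 shows that for $K\ge3$ they are almost never redundant.

## 3 General Model

States $i$ range over a finite or countable set $X$. There are $K\ge2$ signals, with prior probabilities $\pi_k>0$. Under signal $k$, the state has distribution $\eta_k$. A risk-neutral insider observes $k$ and orders $W(i)$ units of the claim on state $i$. Independent noise orders $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ are added. The market maker observes $\omega=W+\varepsilon$ and prices each claim at its posterior expected payoff.

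**Assumption 1.** *The $\sigma_i$ are positive and bounded. A portfolio is admissible if $\sum_iW(i)^2/\sigma_i^2<\infty$. The distributions $\eta_1,\dots,\eta_K$ are linearly independent.*

Assumption 1 is in force in every statement below. Define noise-adjusted orders and payoffs in $\ell^2(X)$ by
$$x(i)=W(i)/\sigma_i,\qquad v_k(i)=\sigma_i\,\eta_k(i).$$
In these units the noise $N$ has independent standard normal coordinates, and $x\cdot v_k$ is the portfolio's expected payoff under signal $k$.

Suppose the market maker expects the orders $x_1,\dots,x_K$ and the insider submits $x$. The posterior, and the expected profit of type $k$, are
$$p_l\propto\pi_l\exp\Big(x_l\cdot(x+N)-\tfrac12|x_l|^2\Big),\qquad J_k(x)=x\cdot\Big(v_k-\sum_l\mathbb E[p_l]\,v_l\Big).\tag{1}$$

**Definition 1 (KT).** An *equilibrium* is a family $(x_k)$ such that $x_k$ maximizes $J_k$ for every $k$.

Let $\mathcal V=\operatorname{span}\{v_k-v_l\}$, which has dimension $K-1$. Call a portfolio *neutral* if it lies in $\mathcal V^\perp$, that is, if its expected payoff is the same under all signals. Adding a common neutral portfolio to all the $x_k$ changes neither equilibrium prices nor profits. We identify equilibria that differ in this way.

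Write $d_{kl}=|v_k-v_l|$, and let $\Gamma$ be the Gram matrix of $(v_k-v_K)_{k<K}$. Payoffs are *equidistant* if $d_{kl}$ has the same value $d$ for all $k\ne l$.

## 4 Cross-Market Price Impact

### 4.1 No-Arbitrage

**Theorem 4.1 (Rigidity).** *Suppose that, under the belief $(x_k)$, every $J_k$ is bounded above. Then there are $\kappa>0$ and $b\in\ell^2(X)$ such that*
$$x_k=\kappa v_k+b\qquad\text{for all }k.$$
*In particular, every equilibrium has this form.*

### 4.2 First-Order Condition

By Theorem 4.1, after removing a neutral portfolio we may take the $x_k$ to be affinely independent points of $\mathcal V$. Only the projections of $x$ and $N$ onto $\mathcal V$ then matter, so we work in $\mathcal V$. Let $Z(y)=\sum_jp_j(y)x_j$ be the posterior mean order given order flow $y$. Then
$$J_k(x)=\kappa^{-1}\,x\cdot\big(x_k-\mathbb E\,Z(x+N)\big).\tag{2}$$

Let $\mathbb E_k$ denote expectation with $y=x_k+N$, and let $\varphi_k$ be the density of this order flow. For $k\ne l$, set
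$$\theta^{kl}_j=\frac{\mathbb E_k[p_lp_j]}{\mathbb E_k[p_l]},\qquad Z_{kl}=\sum_j\theta^{kl}_jx_j .$$
Thus $\theta^{kl}$ is the mean posterior under the probability density
$$\mu_{kl}\propto\frac{\varphi_k\varphi_l}{\sum_j\pi_j\varphi_j}.\tag{3}$$
It is a strictly positive probability vector and is symmetric in $(k,l)$. It does not change when all orders are translated by the same vector.

**Proposition 4.2.** *(i) Every equilibrium satisfies*
$$x_k\cdot(Z_{kl}-x_l)=1\qquad\text{for all }k\ne l.\tag{4}$$
*(ii) Let $(x_k)$ be any affinely independent solution of (4), with diameter $D$. Then $|x_k-x_l|^2>2$ for all $k\ne l$. Moreover, for each $k$ there is $l\ne k$ with $\theta_k^{kl}\ge D^{-2}$.*

## 5 Equilibrium

### 5.1 Canonical Game

The canonical game has $K$ states, payoffs $\eta_k=e_k$, unit noise and a uniform prior. Let $\mathbf Q$ be the orthogonal projection of $\mathbb R^K$ onto the vectors with zero sum, and let $q_k=\mathbf Qe_k$. KT's equilibrium equation is $\Phi_K(\alpha)=0$, where
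$$\Phi_K(\alpha)=\mathbb E\big[(1-p_1)(1-\alpha^2p_1)\big],\qquad p_1=\frac{e^{\alpha^2+\alpha N_1}}{e^{\alpha^2+\alpha N_1}+\sum_{j\ge2}e^{\alpha N_j}}.$$

**Theorem 5.1 (Existence and uniqueness).** *Let $K\ge2$.*

*(i) $\Phi_K$ has exactly one positive root $\alpha_K$. We have $\alpha_2=\sqrt2$, and $\alpha_K$ is strictly increasing in $K$.*

*(ii) Suppose the prior is uniform and payoffs are equidistant. Then, up to a common neutral portfolio, there is exactly one equilibrium:*
$$W_k(i)=\frac{\sqrt2\,\alpha_K}{d}\;\sigma_i^2\Big(\eta_k(i)-\frac1K\sum_l\eta_l(i)\Big).\tag{5}$$
*Each type's best reply is unique up to a neutral portfolio. In particular, $x_k=\alpha_Kq_k$ is the only equilibrium of the canonical game.*

No symmetry is imposed on strategies. For $K=2$, payoffs are always equidistant.

### 5.2 Beyond the Canonical Game

Let $\mathcal P$ be the cone of positive definite $(K-1)\times(K-1)$ matrices, and let $\Pi$ be the set of strictly positive priors.

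**Theorem 5.2 (Nonexistence).** *Let $K\ge3$.*

*(i) There is a relatively closed Lebesgue-null set $\mathcal E\subset\mathcal P\times\Pi$ such that no equilibrium exists when $(\Gamma,\pi)\notin\mathcal E$. If $K\le|X|<\infty$, then for any fixed noise intensities there is no equilibrium for almost every $(\eta_1,\dots,\eta_K,\pi)$.*

*(ii) If payoffs are equidistant, no equilibrium exists for any nonuniform prior sufficiently close to the uniform one.*

*(iii) For any prior, no equilibrium exists if*
$$\frac{\max_{k\neq l}d_{kl}}{\min_{k\ne l}d_{kl}}\ \ge\ \frac{3(K-1)}{\min_k\pi_k}.$$

Part (ii) shows that the uniform prior is a substantive assumption. Part (iii) applies to the uniform prior as well, where the threshold is $3K(K-1)$.

## 6 Price Discovery

### 6.1 Informed Demand

For constant noise intensity $\sigma$, let $\mathbf L$ be the positive square root of $[\eta_k\cdot\eta_l/\sigma^2]_{k,l}$. KT propose the informed demand
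$$W_k=\alpha_K\sum_l(\mathbf L^{-1}\mathbf Q)_{lk}\,\eta_l.\tag{6}$$

**Corollary 6.1.** *Suppose the prior is uniform and noise is constant. Then (6) is an equilibrium if and only if all diagonal entries of $\mathbf L^2$ are equal and all its off-diagonal entries are equal. Otherwise, some type can earn unbounded profit against the belief (6).*

The discrepancy arises in KT's change of basis. With loadings $\delta$ on the payoff distributions, profit is proportional to $(e_k-\mathbb Ep)^T\mathbf L^2\delta$. The substitution $\hat\delta=\mathbf L\delta$ standardizes the noise, but it leaves the profit $(e_k-\mathbb Ep)^T\mathbf L\hat\delta$. The canonical game omits this remaining factor $\mathbf L$.

### 6.2 Price Impact

KT's link between cross-price impact and payoff covariance does hold whenever an equilibrium exists. The constant of proportionality is the same for all pairs of claims.

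**Corollary 6.2.** *In any equilibrium, the price $P_i$ of claim $i$ satisfies*
$$\frac{\partial P_i}{\partial\omega_j}=\kappa\operatorname{Cov}\big(\eta_\cdot(i),\eta_\cdot(j)\mid\omega\big),$$
*with $\kappa$ as in Theorem 4.1.*

## 7 Conclusion

With linearly independent payoffs, the absence of unbounded profit fixes the shape of informed demand. In the canonical game this leaves exactly one pure-strategy equilibrium. With three or more signals and generic payoffs and prior, it leaves none.

We have not classified the exceptional specifications. In particular, we do not know whether equidistance is necessary for existence under the uniform prior. The structure of mixed equilibria is also left open.

## A Appendix

We use three standard inequalities.

- **Chebyshev.** Two functions of a real random variable that are monotone in the same direction have nonnegative covariance.
- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function.
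- **Brascamp and Lieb (1976).** A probability density $e^{-V}$ with $\nabla^2V\succ0$ has covariance matrix at most $\mathbb E[(\nabla^2V)^{-1}]$.

### A.1 Proof of Theorem 4.1

Fix $u\in\ell^2(X)$. By (1) and dominated convergence, the expected posterior after the order $tu$ converges as $t\to\infty$. Its limit $\bar p$ has support exactly $\operatorname{argmax}_l\,u\cdot x_l$. Since $J_k$ is bounded above,
$$0\ge\lim_{t\to\infty}\frac{J_k(tu)}{t}=u\cdot v_k-\sum_l\bar p_l\,u\cdot v_l .$$
Choosing $k$ to maximize $u\cdot v_k$ gives
$$\operatorname{argmax}_l\,u\cdot x_l\ \subseteq\ \operatorname{argmax}_l\,u\cdot v_l.\tag{A.1}$$

If $u$ is orthogonal to every $x_k-x_l$, then (A.1) shows that $u\perp\mathcal V$. Hence $\mathcal V\subseteq\operatorname{span}\{x_k-x_l\}$. The latter space has dimension at most $K-1$. The two spaces therefore coincide, and the $x_k$ are affinely independent.

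For each $k$ there is thus a unique $u^k\in\mathcal V$ such that $u^k\cdot x_l+\mathbf 1_{\{l=k\}}$ does not depend on $l$. These vectors span $\mathcal V$ and sum to zero. The maximizers of $u^k\cdot x_l$ are all the indices $l\ne k$. By (A.1), there is $\lambda_k\ge0$ such that $u^k\cdot v_l+\lambda_k\mathbf 1_{\{l=k\}}$ does not depend on $l$.

Summing over $k$ shows that the $\lambda_l$ have a common value $\lambda$. Then $u^k\cdot(v_l-\lambda x_l)$ is independent of $l$ for every $k$. Since the $u^k$ span $\mathcal V$, the vector $v_l-\lambda x_l$ is independent of $l$. The $v_l$ are distinct, so $\lambda>0$. Take $\kappa=1/\lambda$. ∎

### A.2 Proof of Proposition 4.2

(i) We have $\nabla p_l=p_l(x_l-Z)$ and $x_k-Z=\sum_lp_l(x_k-x_l)$. The Jacobian of $Z$ is the posterior covariance matrix of the orders. It is symmetric and can be written as $\sum_lp_l(x_l-x_k)(x_l-Z)^T$. Differentiating (2) therefore gives
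$$\kappa\nabla J_k(x_k)=\sum_{l\ne k}\mathbb E_k\big[p_l\,\{1-x_k\cdot(Z-x_l)\}\big]\,(x_k-x_l).$$
The vectors $x_k-x_l$, $l\neq k$, are linearly independent. Each coefficient must vanish, which is (4).

(ii) Put $\gamma_{kj}=x_k\cdot(x_k-x_j)$. Equation (4) reads
$$\gamma_{kl}-\sum_j\theta^{kl}_j\gamma_{kj}=1 .$$
Fix $k$ and choose $l\ne k$ to minimize $\gamma_{kl}$. Since $\gamma_{kk}=0$, the left side is at most $\theta_k^{kl}\gamma_{kl}$. Hence $\theta_k^{kl}\gamma_{kl}\ge1$, and $\gamma_{kj}>1$ for all $j\ne k$.

This holds for every $k$, so $|x_k-x_j|^2=\gamma_{kj}+\gamma_{jk}>2$. It also follows that $\gamma_{kl}\le D^2$, so $\theta_k^{kl}\ge D^{-2}$ for the chosen $l$. ∎

### A.3 Proof of Theorem 5.1

Write $\tau=\alpha^2$ and define
$$f(u)=\mathbb E\exp\big(-e^{u+\sqrt\tau N_1}\big),\qquad a(u)=-\frac{f'(u)}{f(u)},\qquad A(u)=a(u+\tau).$$
A Gaussian change of measure gives, for $n=1,2$,
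$$\mathbb E\Big[e^{n(u+\sqrt\tau N_1)}\exp\big(-e^{u+\sqrt\tau N_1}\big)\Big]=e^{nu+n^2\tau/2}f(u+n\tau).\tag{A.2}$$
For $n=1$ the left side is $-f'=af$. Hence
$$a(u)=e^{u+\tau/2}\,\frac{f(u+\tau)}{f(u)},\tag{A.3}$$
and for $n=2$ the quantity (A.2) equals $aAf$.

**Lemma A.1.** *The function $a$ is positive, convex and log-concave, and $0<a'<1/\tau$.*

*Proof.* Let $s$ have density proportional to $e^{-V}$, where $V(s)=e^s+(s-u)^2/(2\tau)$. Denote its mean by $m$ and its second and third central moments by $c_2$ and $c_3$. Differentiating $\log f$ gives
$$a=\frac{u-m}\tau,\qquad a'=\frac1\tau-\frac{c_2}{\tau^2},\qquad a''=-\frac{c_3}{\tau^3}.$$
We also have $a=\mathbb E\,e^s>0$, so $a'=\operatorname{Cov}(e^s,s)/\tau>0$.

That a convex $V'$ produces negative skewness is classical in spirit (compare van Zwet, 1964). Here is a direct argument. The quadratic
$$P(s)=(s-m)^2-\frac{c_3}{c_2}(s-m)-c_2$$
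has two real roots and is orthogonal to all affine functions. Let $\ell$ be the affine function that agrees with $V'$ at those roots. Since $V'$ is strictly convex, $V'-\ell$ has the same sign as $P$. Integrating by parts,
$$0<\mathbb E[(V'-\ell)P]=\mathbb E[V'P]=\mathbb E[P']=-c_3/c_2 .$$
Thus $a''>0$. Finally, (A.3) gives $(\log a)''(u)=a'(u)-a'(u+\tau)<0$. ∎

The function $a$ is $O(e^u)$ at $-\infty$ and grows at most linearly at $+\infty$. At $+\infty$, $f$ decays faster than every exponential. These bounds justify the differentiations and integrations by parts below.

With $p_1$ as in the definition of $\Phi_K$, put
$$\theta_K(\tau)=\frac{\mathbb E[p_1(1-p_1)]}{\mathbb E[1-p_1]},\qquad\text{so that}\qquad\Phi_K(\sqrt\tau)=\mathbb E[1-p_1]\,\big(1-\tau\theta_K(\tau)\big).$$

**Lemma A.2.** *For all $\tau>0$, we have $1/K\le\theta_K\le1/2$, $\ \theta_{K+1}<\theta_K$ and $(\tau\theta_K)'>0$.*

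*Proof.* Write $\theta=\theta_K$. Let $p_j\propto e^{z_j}$ with $z=(\tau+t)e_1+\sqrt\tau N$, and define
$$G(t,\tau)=\mathbb E[1-p_1],\qquad U(t,\tau)=\mathbb E\Big[(1-p_1)^2+\sum_{j\ge2}p_j^2\Big].$$
Direct differentiation in $z$ gives
$$\Big(\partial_1+\tfrac12\sum_j\partial_j^2\Big)p_1=p_1\Big((1-p_1)^2+\sum_{j\ge2}p_j^2\Big).$$
By the heat equation, $-G_\tau$ is the expectation of the left side. Since $\partial_1p_j=-p_1p_j$ for $j\ge2$, the expectation of the right side is $-U_t/2$. Hence $G_\tau=U_t/2$. At $t=0$ we have $\theta=-G_t/G$, and therefore
$$2\theta'=-\frac{U_{tt}}G-\theta\,\frac{U_t}G.\tag{A.4}$$

*One-dimensional representation.* For $n=1,2$ we have $S^{-n}=\int_{\mathbb R}e^{nu}\exp(-e^uS)\,du$. Apply this to $S=\sum_je^{z_j}$ and use independence and (A.2). With $H_t(u)=f(u+\tau+t)f(u)^{K-1}$, we obtain
$$\mathbb E[p_2]=\int aH_t,\qquad\mathbb E[p_2^2]=\int aAH_t,\qquad\mathbb E[p_2p_3]=\int a^2H_t,$$
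where the last formula is needed only for $K\ge3$. Setting $\Lambda=2A+(K-2)a$, this yields
$$G=(K-1)\int aH_t,\qquad U=(K-1)\int\Lambda\,aH_t .$$

Let $\langle\cdot\rangle$ denote the average under the probability density proportional to $aH_0$. By (A.3), this density is proportional to
$$e^uf(u+\tau)^2f(u)^{K-2},\tag{A.5}$$
whose logarithmic derivative is $1-\Lambda$. Integration by parts gives
$$\langle\Lambda h\rangle=\langle h+h'\rangle\qquad\text{for }h=1,\ A,\ A^2,\ A'.\tag{A.6}$$
Differentiating $H_t$ at $t=0$ gives
$$\theta=\langle A\rangle,\qquad U_t/G=-\langle\Lambda A\rangle,\qquad U_{tt}/G=\langle\Lambda(A^2-A')\rangle .$$

*The first two claims.* Since $\langle\Lambda\rangle=1$ and $0<a\le A$, we have $1/K\le\theta\le1/2$. Raising $K$ by one multiplies (A.5) by the strictly decreasing function $f$. As $A$ is strictly increasing, this strictly lowers $\langle A\rangle$.

*The derivative.* Substituting into (A.4) and using (A.6),
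$$2\theta'=\langle A''\rangle+\big(\langle A'\rangle-\operatorname{Var}A\big)+\theta\langle A'\rangle-2\langle AA'\rangle .$$
By (A.6) and Chebyshev's inequality,
$$\langle A'\rangle=\operatorname{Cov}(\Lambda,A)=2\operatorname{Var}A+(K-2)\operatorname{Cov}(a,A)\ge\operatorname{Var}A .$$
Together with Lemma A.1, this shows that the first three terms in $2\theta'$ are nonnegative. Since $A'<1/\tau$, we conclude that $\theta'\ge-\langle AA'\rangle>-\theta/\tau$. ∎

**Proof of (i).** By Lemma A.2, $\tau\theta_K(\tau)$ increases strictly from $0$ to $\infty$. It therefore equals one at a unique point $\tau_K=\alpha_K^2$. The inequality $\theta_{K+1}<\theta_K$ gives $\tau_{K+1}>\tau_K$, and $\theta_2=1/2$ gives $\tau_2=2$.

**Proof of (ii): uniqueness.** Identify $\mathcal V$ isometrically with the zero-sum vectors in $\mathbb R^K$, so that $v_k-\frac1K\sum_lv_l=(d/\sqrt2)\,q_k$. By Theorem 4.1, any equilibrium has the form $x_k=\alpha q_k+b$ with $\alpha>0$ and $b\in\mathcal V$.

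The weights $\theta^{kl}$ do not depend on $b$. By symmetry, $\theta^{kl}_k=\theta^{kl}_l=\theta_K(\alpha^2)$. Subtracting the equations (4) for $(k,l)$ and $(l,k)$ gives
$$0=(x_k-x_l)\cdot Z_{kl}=\alpha\,(q_k-q_l)\cdot b .$$
Hence $b=0$, and (4) becomes $\alpha^2\theta_K(\alpha^2)=1$. The only candidate is thus $x_k=\alpha_Kq_k$, which is (5) in the original units.

**Proof of (ii): global optimality.** Take $\alpha=\alpha_K$ and fix a type $k$. Parametrize an order $x\in\mathcal V$ by $z_j=\alpha\,(q_k-q_j)\cdot x$. Then $z_k=0$, the other coordinates range freely over $\mathbb R^{K-1}$, and $x_k$ corresponds to $z_j=\tau$ for all $j\ne k$.

The posterior is $p_j\propto\exp(-z_j+\alpha N_j)$. By (2), profit is a positive multiple of
$$R(z)=\sum_jz_j\,\mathbb E[p_j].$$
Put $a_j(u)=a(u-z_j)$ and $H(u)=\prod_jf(u-z_j)$. As in Lemma A.2, $\mathbb E[p_j]=\int a_jH$. Hence $\partial_i\mathbb E[p_j]=\int a_ia_jH$ for $i\neq j$. Since the $p_j$ sum to one,
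$$\partial_iR=\int a_iHB_i,\qquad B_i=1-\sum_l(z_i-z_l)\,a_l\qquad(i\ne k).\tag{A.7}$$

Let $z$ maximize $R$ on the cube $[-r,r]^{K-1}$, where $r>\tau$. The maximum is positive, so the largest coordinate $z_i$ is positive. It can be lowered within the cube, so $\partial_iR\ge0$. Suppose that $z_j<z_i$ for some $j\ne k$. Then $z_j$ can be raised, so $\partial_jR\le0$.

The function $B_i$ is nonincreasing in $u$, because $a$ is increasing and $z_i\ge z_l$ for all $l$. The ratio $a_j/a_i$ is also nonincreasing, because $a$ is log-concave. Chebyshev's inequality for the weight $a_iH$ gives
$$\int a_jHB_i\ \ge\ \frac{\int a_jH}{\int a_iH}\;\partial_iR\ \ge\ 0 .$$
But $B_j=B_i+(z_i-z_j)\sum_la_l>B_i$. By (A.7), $\partial_jR>0$, a contradiction.

Every maximizer on the cube therefore has $z_j=t>0$ for all $j\ne k$. On this ray, $R=t\,G(t-\tau,\tau)$. The function $p_2$ is log-concave in the log-weights, so $G=(K-1)\mathbb E[p_2]$ is log-concave in its first argument by Prékopa's theorem. Hence $\log R$ is strictly concave in $t$. Its derivative at $t=\tau$ is $1/\tau-\theta_K(\tau)=0$.

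So $x_k$ is the unique maximizer on every such cube, and therefore on $\mathcal V$. ∎

On the ray just considered, $R$ is positive and tends to zero as $t\to\infty$. This shows that $R$ is not concave.

### A.4 Proof of Theorem 5.2

**Lemma A.3.** *In any equilibrium, the diameter $D$ of the orders satisfies $D\le(K-1)/(0.3\min_k\pi_k)$.*

*Proof.* Let $u_k=\kappa J_k(x_k)$, which is nonnegative. Let $\xi$ be the insider's random equilibrium order and $Y=\xi+N$. Since $Z(Y)=\mathbb E[\xi\mid Y]$,
$$\sum_k\pi_ku_k=\mathbb E|\xi-Z(Y)|^2\le\mathbb E|\xi-Y|^2=K-1 .$$

Choose $k,l$ with $|x_k-x_l|=D$ and put $e=(x_k-x_l)/D$. Type $k$ can order $e$ and type $l$ can order $-e$. Hence
$$u_k+u_l\ge D-\mathbb E\big[e\cdot Z(e+N)-e\cdot Z(-e+N)\big].$$
The function $e\cdot Z$ takes values in an interval of length $D$. The total variation distance between the laws of $e+N$ and $-e+N$ is $\mathbb P(|N_1|\le1)<0.7$. So $u_k+u_l\ge0.3D$, and the bound follows. ∎

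**Proof of (iii).** By Theorem 4.1, the ratio of the largest to the smallest $d_{kl}$ equals the same ratio for the orders. By Lemma A.3 and Proposition 4.2(ii), that ratio is less than $(K-1)/(0.3\sqrt2\min_k\pi_k)$. This is below the stated threshold. ∎

For the other two parts we study the residuals
$$F_{kl}=x_k\cdot(Z_{kl}-x_l)-1,\qquad k\ne l.$$
Translating all orders in the direction $\beta\in\mathcal V$ changes $F_{kl}$ at the rate $\beta\cdot(Z_{kl}-x_l)$. The next lemma says that translations cannot offset every change of prior.

**Lemma A.4.** *Let $K\ge3$, and let $(x_k)$ be an affinely independent solution of (4). There is a direction of change of the prior along which the derivative of $F=(F_{kl})$ differs from its derivative along every translation.*

*Proof.* Parametrize priors by $\pi^w_j\propto\pi_je^{w\cdot x_j}$ with $w\in\mathcal V$. Let
$$\psi(y)=\log\sum_j\pi_j\,e^{x_j\cdot y-|x_j|^2/2},$$
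so that $Z=\nabla\psi$ and $\nabla^2\psi\succ0$. Passing to $\pi^w$ replaces $\psi(y)$ by $\psi(y+w)$, up to a constant. Under the density (3) for $\pi^w$, the variable $y'=y+w$ has density proportional to
$$\exp\big(-\tfrac12|y'-x_k-x_l-w|^2-\psi(y')\big).$$
Integration by parts gives $Z_{kl}=x_k+x_l+w-\mathbb E[y']$. Its derivative in $w$ at $0$ is the symmetric matrix
$$M_{kl}=M_{lk}=I-\operatorname{Cov}_{\mu_{kl}}(y).$$
This matrix is positive definite by the Brascamp–Lieb inequality. The derivative of $F_{kl}$ in the direction $w$ is $x_k\cdot M_{kl}w$.

Suppose the lemma is false. Then for every $w$ there is $\beta(w)$ with
$$x_k\cdot M_{kl}w=\beta(w)\cdot(Z_{kl}-x_l)\qquad\text{for all }k\ne l.\tag{A.8}$$
Put $g_{kj}=\beta(x_k)\cdot(x_k-x_j)$ and $n_{kl}=-x_k\cdot M_{kl}x_l=n_{lk}$. Apply (A.8) with $w=x_k$, first to the pair $(l,k)$ and then to the pair $(k,l)$. This gives
$$n_{kl}=\sum_j\theta^{kl}_jg_{kj},\qquad g_{kl}-n_{kl}=x_k\cdot M_{kl}x_k>0.\tag{A.9}$$
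The inequality is strict because (4) implies $x_k\ne0$.

Fix $k$ and choose $l\ne k$ to minimize $g_{kl}$. Since $g_{kk}=0$,
$$n_{kl}\ge(1-\theta_k^{kl})\,g_{kl}.\tag{A.10}$$
With (A.9), this gives $\theta_k^{kl}g_{kl}>0$. As $k$ was arbitrary, all off-diagonal entries of $g$ are positive.

Keep this pair $(k,l)$, and use the first identity in (A.9) with $k$ and $l$ exchanged. Because there is a third signal,
$$n_{kl}=\sum_j\theta_j^{kl}g_{lj}>\theta_k^{kl}\,g_{lk}.\tag{A.11}$$
By (A.10) and (A.11), $n_{kl}/g_{kl}+n_{kl}/g_{lk}>1$.

On the other hand, the Cauchy–Schwarz inequality for $M_{kl}$ gives
$$n_{kl}^2\le(g_{kl}-n_{kl})(g_{lk}-n_{kl}),$$
which rearranges to $n_{kl}/g_{kl}+n_{kl}/g_{lk}\le1$. This is a contradiction. ∎

**Proof of (i).**

*Step 1: eliminating the translation.* For $(C,\pi)\in\mathcal P\times\Pi$, let $\xi_1,\dots,\xi_{K-1}$ be the columns of $C^{1/2}$, and let $\xi_K=0$. Up to a linear isometry, every affinely independent family of orders in $\mathcal V$ has the form $x_k=\xi_k+b$.

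The weights $\theta^{kl}$ are real-analytic in $(C,\pi)$. Indeed, under each signal the log-odds $(\log p_j/p_K)_{j<K}$ are Gaussian, with covariance $C$ and a mean analytic in $(C,\pi)$. The integral of a bounded function against a nondegenerate Gaussian density is analytic in the mean and covariance.

The $K-1$ equations
$$0=F_{kK}-F_{Kk}=\xi_k\cdot\Big(b+\sum_j\theta_j^{kK}\xi_j\Big),\qquad k<K,$$
determine $b=b(C,\pi)$ uniquely and analytically. Let $\hat F(C,\pi)$ be $F$ evaluated at this $b$, and let $\mathcal S=\{\hat F=0\}$. By Theorem 4.1 and Proposition 4.2, an equilibrium for $(\Gamma,\pi)$ gives a point $(\kappa^2\Gamma,\pi)\in\mathcal S$.

*Step 2: the projection $\mathcal S\to\mathcal P$ is proper.* By (3),
$$\theta_k^{kl}\le\pi_k\,\frac{\int\varphi_k^2\varphi_l/\min_j\varphi_j^2}{\int\varphi_k\varphi_l/\max_j\varphi_j}.$$
The fraction depends only on $C$ and is locally bounded in $C$. By Proposition 4.2(ii), every $\pi_k$ is therefore bounded away from zero on the part of $\mathcal S$ lying over a compact subset of $\mathcal P$.

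*Step 3: $\mathcal S$ contains no hypersurface.* By Lemma A.4, at each point of $\mathcal S$ some component of $\hat F$ has a nonzero derivative in $\pi$. In a suitable neighborhood $O$ of that point, the zero set of this component is a connected analytic hypersurface $T$. It is a graph expressing one coordinate of the prior in terms of all the other variables, so its projection to $\mathcal P$ is an open map.

Since $\hat F$ is analytic on $T$, there are two possibilities:

- (a) $\mathcal S\cap O=T$;
- (b) $\mathcal S\cap O$ is a null, nowhere dense subset of $T$.

Let $\mathcal H$ be the set of points of $\mathcal S$ near which $\mathcal S$ is a smooth hypersurface. In case (a), all of $\mathcal S\cap O$ lies in $\mathcal H$. In case (b), none of it does. So $\mathcal H$ is closed in $\mathcal S$.

The image of $\mathcal H$ in $\mathcal P$ is closed by Step 2, and it is open by case (a). It omits all sufficiently small $C$ by Proposition 4.2(ii). Since $\mathcal P$ is connected, $\mathcal H$ is empty. Thus case (b) holds at every point.

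*Step 4: removing the scale.* By Step 3, $\mathcal S$ is a countable union of null subsets of hypersurfaces $T$. The map $(t,C,\pi)\mapsto(tC,\pi)$ from $(0,\infty)\times T$ to $\mathcal P\times\Pi$ is a smooth map between manifolds of equal dimension. It therefore sends null sets to null sets. Hence
$$\{(tC,\pi):t>0,\ (C,\pi)\in\mathcal S\}$$
is null.

Let $\mathcal E$ be the subset obtained by using only those $(C,\pi)\in\mathcal S$ that satisfy the bound of Lemma A.3. It contains every $(\Gamma,\pi)$ that admits an equilibrium. The diameters involved lie between $\sqrt2$ and that bound. So along any sequence in $\mathcal E$ that converges in $\mathcal P\times\Pi$, the factors $t$ stay in a compact subset of $(0,\infty)$. Thus $\mathcal E$ is closed.

Finally, suppose $K\le|X|<\infty$. Almost every tuple $(\eta_k)$ is strictly positive and linearly independent. At such a tuple, the map $\eta\mapsto\Gamma$ is a submersion. To see this, apply a matrix $I+\epsilon B$ to the list of differences $\eta_k-\eta_K$. This changes $\Gamma$ at the rate $B\Gamma+\Gamma B^T$, which can be any symmetric matrix. Preimages of null sets under submersions are null, which proves the last claim. ∎

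**Proof of (ii).** For equidistant payoffs, any equilibrium has the form $x_k=\sqrt\tau\,q_k+b$. Write $\pi_j\propto e^{w\cdot q_j}$, and regard $F$ as a function of $(\tau,b,w)\in(0,\infty)\times\mathcal V\times\mathcal V$. We claim that its derivative at $(\tau_K,0,0)$ is injective.

The kernel of the derivative is invariant under permutations of the signals. Let $(\dot\tau,\dot b,\dot w)$ belong to it.

1. Averaging over permutations shows that $(\dot\tau,0,0)$ is in the kernel. Since $F_{kl}(\tau,0,0)=\tau\theta_K(\tau)-1$, Lemma A.2 gives $\dot\tau=0$.
2. The possible values of $\dot w$ form a permutation-invariant subspace of $\mathcal V$. The only such subspaces are $\{0\}$ and $\mathcal V$, and Lemma A.4 excludes $\mathcal V$. So $\dot w=0$.
3. Now $\dot b\cdot(Z_{kl}-x_l)=0$ for all $k\ne l$. Exchanging $k$ and $l$ and subtracting gives $\dot b\cdot(x_k-x_l)=0$. So $\dot b=0$.

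Thus $(\tau_K,0,0)$ is an isolated zero of $F$.

Suppose that equilibria $(\tau^{(n)},b^{(n)})$ exist along a sequence $w^{(n)}\to0$ with $w^{(n)}\ne0$. By Proposition 4.2(ii) and Lemma A.3, the $\tau^{(n)}$ stay in a compact subset of $(0,\infty)$. By Step 1, the $b^{(n)}$ are bounded. Any limit point solves (4) for the uniform prior, so it equals $(\tau_K,0)$ by the uniqueness argument in Section A.3. This contradicts the isolation of that zero. ∎

### A.5 Proofs of Corollaries 6.1 and 6.2

Suppose all profits are bounded above under the belief (6). By Theorem 4.1, $W_k-W_l$ is a common positive multiple of $\eta_k-\eta_l$. By linear independence, $\mathbf L^{-1}(e_k-e_l)=t\,(e_k-e_l)$ for some $t>0$ and all $k,l$. Since $\mathbf L$ is symmetric and positive definite, this holds exactly when $\mathbf L^2$ has constant diagonal and constant off-diagonal entries.

Conversely, under this condition $|\eta_k-\eta_l|=\sqrt2\,\sigma/t$ for all $k\ne l$. Payoffs are then equidistant with $d=\sqrt2\,\sigma^2/t$, and (6) coincides with (5). This proves Corollary 6.1.

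The logarithm of the unnormalized posterior weight of signal $l$ has derivative $W_l(j)/\sigma_j^2$ in $\omega_j$. By Theorem 4.1, this equals $\kappa\,\eta_l(j)$ plus a term independent of $l$. Differentiating $P_i=\sum_lp_l\,\eta_l(i)$ gives Corollary 6.2. ∎
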